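# Which edge weights make greedy flows optimal in an acyclic network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bein and Brucker showed that heaviest-path greedy solves the optimal flow problem for all weights and capacities exactly on series-parallel networks. For every acyclic network we determine the nonnegative weights for which it is optimal under all capacities. The only obstruction is a Wheatstone bridge satisfying three linear inequalities. If greedy must be optimal for every prescribed flow value, one inequality drops out. With all edges capacitated and ties broken arbitrarily, the second property can be tested in strongly polynomial time, while the first is weakly coNP-complete. We also give a Monge-type criterion for arbitrary path orders that allows uncapacitated edges.

## 1. Introduction

A *network* is a finite acyclic directed graph $G=(V,E)$ with a source $s$ and a sink $t\ne s$, in which every vertex and edge lies on an $s$–$t$ path. Parallel edges are allowed. We call the $s$–$t$ paths *routes*. We write $X[v,v']$ for the part of a path $X$ between $v$ and $v'$, and $XY$ for a concatenation. Since $G$ is acyclic, a concatenation of paths is a path.

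Each edge has a real weight $c_e$, and $c(X)=\sum_{e\in X}c_e$. The edges of a set $F\subseteq E$, which meets every route, have capacities $b_e\in\mathbb Z_+$. The *optimal flow problem* is

$$
\begin{aligned}
\operatorname{opt}(b)=\max\ &\sum_P c(P)x_P,\\
\text{subject to }&\sum_{P\ni e}x_P\le b_e\quad(e\in F),\\
&x_P\in\mathbb Z_+\quad(P\text{ a route}).
\end{aligned}\tag{1}
$$

Every linear order $\prec$ of the routes defines a greedy algorithm.

**Algorithm 1**

1. Take the routes $P$ in the order $\prec$.
2. For each, set $x_P:=\min\{b_e:e\in P\cap F\}$ and subtract $x_P$ from these capacities.

The order is *valid* if Algorithm 1 solves (1) for every $b$. It is *sorted* if $P\prec Q$ implies $c(P)\ge c(Q)$. The sorted orders describe the usual greedy algorithm, which repeatedly saturates a heaviest available route, with all its ways of breaking ties.

A network is *series-parallel* if it can be built from single edges by series and parallel compositions. For $F=E$, Bein and Brucker [3, Theorems 1 and 2] showed that greedy is valid for all nonnegative weights if and only if the network is series-parallel. Bein, Brucker and Tamir [5] had proved the corresponding result for prescribed flow values. Hoffman [13] and Bein, Brucker and Hoffman [4] extended the positive part to more general objectives and compositions. Hoffman and Tucker [14] characterized the unweighted packing problems solved by every greedy order. All these results rest on series-parallel structure.

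For suitable weights greedy also succeeds on other networks. Ford and Fulkerson's uppermost path rule [8] works when $G$ is drawn in the plane with $s$ and $t$ on the outer face. By the work of Faigle and Peis [7] and Matuschke and Peis [16], it extends to monotone supermodular path weights. In transportation problems the valid orders of the edges are Hoffman's Monge sequences [11], studied further in [1, 2]; see also the survey [12].

Bein and Brucker close by asking how the objective and the feasible region interact. We answer this for (1) on acyclic networks, with the weights fixed and the capacities arbitrary.

A *bridge* is a triple $(Z,U,W)$ of paths as follows.

- The *spine* $Z$ starts at $u$, passes through $p$ and then $q$, and ends at $w$. These four vertices are distinct. The *middle* is $M=Z[p,q]$.
- $U$ runs from $u$ to $q$, and $W$ runs from $p$ to $w$.
- $U$ and $W$ are vertex-disjoint, and neither has an inner vertex on $Z$.

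This is a subdivided Wheatstone bridge. A network is series-parallel if and only if it has no bridge [6, 18]. The *margins* of a bridge are

$$
\alpha=c(Z[u,q])-c(U),\qquad \beta=c(Z[p,w])-c(W).\tag{2}
$$

The bridge is *dominant* if $\alpha\ge0$ and $\beta\ge0$. It is *critical* if in addition $\alpha+\beta<c(P)$ for some route $P$ containing $Z$.

Let $F=E$. In Section 2 we show that, if route weights are nonnegative, all sorted orders are valid exactly when there is no critical bridge. Thus the hypothesis "no bridge" of [3] is replaced by one that is necessary and sufficient for each individual weight vector. For prescribed flow values and arbitrary real weights, the exact condition is that there is no dominant bridge. The same argument characterizes all valid orders, sorted or not, for arbitrary $F$ and nonnegative route weights.

In Section 3 we test the two bridge conditions. Both ask for disjoint paths subject to several weight inequalities. We find a dominant bridge in strongly polynomial time, and we show that detecting a critical bridge is weakly NP-complete. To our knowledge neither the criteria nor their complexity were known.

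## 2. Conditions equivalent to greedy

Until Theorem 3 we assume $c(P)\ge0$ for every route $P$. Let $\chi_X\in\{0,1\}^F$ be the incidence vector of $X\cap F$.

Call a subgraph $H$ *admissible* if it contains $E\setminus F$ and at least one route. A *cover* of $H$ is a vector $y\ge0$ that vanishes outside $F\cap E(H)$ and satisfies $y(Q)\ge c(Q)$ for all routes $Q$ of $H$. The integrality of network flows and linear programming duality give

$$
\operatorname{opt}(d)=\min\{d\cdot y: y\text{ a cover of }H\}\tag{3}
$$

for every $d\in\mathbb Z_+^F$ that vanishes outside $H$. Since $d\ge0$, the minimum is attained by a cover that is minimal in the componentwise order.

**Lemma 1.** *Suppose that $y(P)=c(P)$ whenever $H$ is admissible, $P$ is its first route under $\prec$, and $y$ is a minimal cover of $H$. Then $\prec$ is valid.*

**Proof.** We use induction on $\sum_e b_e$. Let $H$ consist of $E\setminus F$ and the edges of positive capacity. If $H$ has no route, there is nothing to prove. Otherwise let $P$ be its first route.

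The greedy solution for $b$ is one unit on $P$ plus the greedy solution for $b-\chi_P$. By induction its weight is $c(P)+\operatorname{opt}(b-\chi_P)$. Let $y$ be a minimal cover attaining (3) for $b-\chi_P$. Then

$$
\operatorname{opt}(b)\le b\cdot y=y(P)+(b-\chi_P)\cdot y=c(P)+\operatorname{opt}(b-\chi_P).\qquad\square
$$

The next lemma locates any failure of this hypothesis on one segment of $P$.

**Lemma 2.** *Let $y$ be a minimal cover of an admissible $H$, and put $\sigma=y-c$. Let $P$ be a route of $H$ with $\sigma(P)>0$. Then there are a segment $M=P[p,q]$ with $p\ne q$, a $p$–$t$ path $A$ in $H$, and an $s$–$q$ path $B$ in $H$ such that:*

(i) *$y$ vanishes on $M$;*

(ii) *no inner vertex of $M$ lies on $A$ or $B$;*

(iii) *$\sigma(A)+\sigma(B)<-c(M)$;*

(iv) *$\sigma(A)=0$ if $p=s$, and $\sigma(B)=0$ if $q=t$.*

**Proof.** Call a route $Q$ of $H$ *tight* if $\sigma(Q)=0$, and call a vertex tight if it lies on a tight route. By minimality, every edge with $y_e>0$ lies on a tight route. Such an edge exists because $y(P)>c(P)\ge0$. Hence $s$ and $t$ are tight.

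If $Q$ and $R$ are tight routes through $v$, then

$$
0\le\sigma(Q[s,v]R[v,t])=\sigma(Q[s,v])-\sigma(R[s,v]).
$$

By symmetry, $\pi(v):=\sigma(Q[s,v])$ does not depend on $Q$. We have $\pi(s)=\pi(t)=0$.

Cut $P$ at its tight vertices. Since $\sigma(P)>0$, some piece $M=P[p,q]$ satisfies

$$
\sigma(M)>\pi(q)-\pi(p).\tag{4}
$$

An edge $e$ of $M$ with $y_e>0$ would lie on a tight route. Both its ends would be tight, so $M$ would consist of $e$ alone and $\sigma(M)=\pi(q)-\pi(p)$. This proves (i).

Let $A$ be the part after $p$ of a tight route through $p$. Let $B$ be the part before $q$ of a tight route through $q$. All their vertices are tight, which gives (ii). Finally, $\sigma(A)=-\pi(p)$, $\sigma(B)=\pi(q)$ and $\sigma(M)=-c(M)$. With (4) this gives (iii) and (iv). □

A *fork* consists of a route $P$, a segment $M=P[p,q]$ with $p\ne q$, a $p$–$t$ path $A$ and an $s$–$q$ path $B$. By convention $A$ is replaced by the empty path if $p=s$, and $B$ is replaced by the empty path if $q=t$. The fork is *active* if $P$ is the first route of the subgraph $P\cup A\cup B\cup(E\setminus F)$.

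**Theorem 1.** *Suppose route weights are nonnegative. For any $F$ meeting every route and any order $\prec$, the following are equivalent.*

(a) *The order is valid.*

(b) *Algorithm 1 solves (1) for every $b\in\{0,1,2\}^F$ whose support lies in the union of at most three routes.*

(c) *Every active fork satisfies*

$$
c(A)+c(B)\le c(M)+\operatorname{opt}(d),\qquad\text{where } d=(\chi_A+\chi_B-\chi_M)^+.\tag{5}
$$

**Proof.** Clearly (a) implies (b).

Assume (b) and take an active fork. Each of $Q=P[s,p]A$ and $R=BP[q,t]$ is a route or is empty. Put

$$
b=\chi_P+d=\max(\chi_P,\chi_Q+\chi_R).
$$

This vector is of the kind described in (b). Since the fork is active, greedy sends a unit along $P$, so it obtains at most $c(P)+\operatorname{opt}(d)$. On the other hand,

$$
\operatorname{opt}(b)\ge c(Q)+c(R)=c(P)-c(M)+c(A)+c(B).
$$

This proves (5).

Assume (c), and suppose the hypothesis of Lemma 1 fails for $H,P,y$. Lemma 2 supplies a fork; by (iv), the convention about empty paths does not affect (iii). The fork is active because $P$ is the first route of $H$. By (3), (i) and (iii),

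$$
\operatorname{opt}(d)\le d\cdot y=y(A)+y(B)<c(A)+c(B)-c(M).
$$

This contradicts (5), so Lemma 1 gives (a). □

If all edges leaving $s$ belong to $F$, then $d$ has at most one unit on them. In that case $\operatorname{opt}(d)$ is zero or the weight of one route, and (5) is an exchange inequality among at most four routes.

For instance, take a complete bipartite transportation network with routes $(i,j)=s,i,j,t$ of weight $c_{ij}\ge0$. Let $F$ consist of the edges at $s$ and $t$. Then (c) says that the order is sorted within each row and column, and that $c_{il}+c_{kj}\le c_{ij}+c_{kl}$ whenever $(i,j)$ comes first among these four cells. This is the counterpart of the Monge condition of [11] for inequality constraints.

We turn to the setting of [3]. If a route $P$ contains the spine of a bridge, let $P^U$ and $P^W$ be the routes obtained from $P$ by detouring along $U$ and $W$, respectively. Their weights are $c(P)-\alpha$ and $c(P)-\beta$.

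**Theorem 2.** *Let $F=E$, and suppose route weights are nonnegative. A sorted order is valid if and only if there is no bridge $(Z,U,W)$ with a route $P\supseteq Z$ such that*

$$
P\prec P^U,\qquad P\prec P^W,\qquad c(P)<c(P^U)+c(P^W).\tag{6}
$$

*In particular, all sorted orders are valid if and only if there is no critical bridge.*

**Proof.** Suppose (6) holds, and take

$$
b=\chi_{P^U}+\chi_{P^W}+\chi_M.\tag{7}
$$

Only $P$, $P^U$ and $P^W$ are available, and every edge of $Z$ has capacity one. Greedy sends one unit along $P$, which blocks both other routes. One unit on each of $P^U$ and $P^W$ is feasible and has larger weight.

Conversely, suppose the order is not valid. By Lemma 1 there are an admissible $H$ with first route $P$ and a minimal cover $y$ with $\sigma(P)>0$. Take $M,A,B$ from Lemma 2. As the order is sorted, every segment of $P$ is a heaviest path in $H$ between its ends.

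Suppose $A$ and $B$ share a vertex $v$. Then $N=A[p,v]B[v,q]$ is a $p$–$q$ path, and $S=B[s,v]A[v,t]$ is a route of $H$. Hence

$$
-c(N)\le\sigma(N)=\sigma(A)+\sigma(B)-\sigma(S)<-c(M).
$$

So $N$ is heavier than $M$, which is impossible. Thus $A$ and $B$ are vertex-disjoint.

Let $u$ be the last vertex of $B$ before $q$ that lies on $P$. Let $w$ be the first vertex of $A$ after $p$ that lies on $P$. By disjointness and (ii), $u$ precedes $p$ and $w$ follows $q$. Therefore $Z=P[u,w]$, $U=B[u,q]$ and $W=A[p,w]$ form a bridge.

The routes $P^U$ and $P^W$ lie in $H$, so $P$ precedes them. Also $c(P[s,u])\ge c(B[s,u])$ and $c(P[w,t])\ge c(A[w,t])$. With (iii) we obtain

$$
\begin{aligned}
c(P^U)+c(P^W)-c(P)&=c(P[s,u])+c(U)+c(W)+c(P[w,t])-c(M)\\
&\ge c(B)+c(A)-c(M)\\
&>y(A)+y(B)\ge0.
\end{aligned}
$$

This proves (6).

For the last assertion, some sorted order puts $P$ before $P^U$ and $P^W$ exactly when $\alpha,\beta\ge0$. The inequality in (6) is $\alpha+\beta<c(P)$. □

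The *value* of a flow $x$ is $\sum_Px_P$.

**Theorem 3.** *Let $F=E$, and let $c$ be any real weight vector. The following are equivalent.*

(a) *For every sorted order, every $b$, and every integer $k$ between zero and the maximum flow value, greedy sends at least $k$ units, and its first $k$ units form a heaviest flow of value $k$.*

(b) *For every sorted order and every $b$, greedy ends with a flow of maximum value.*

(c) *There is no dominant bridge.*

**Proof.** Clearly (a) implies (b). Given a dominant bridge, extend its spine to a route $P$, and choose a sorted order with $P$ before $P^U$ and $P^W$. With the capacities (7), greedy sends one unit although two are possible. So (b) implies (c).

Assume (c), and fix the order, $b$ and $k$. Add a new source $s'$ and an edge $(s',s)$ of capacity $k$. Give this edge a weight so large that all routes have positive weight and every optimal solution of (1) has value $k$. The vertex $s'$ has degree one, so it lies in no bridge. By Theorem 2, greedy is optimal in the new network. Its run there is the original run, stopped once $k$ units have been sent. This proves (a). □

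Replacing $c$ by $-c$ gives the corresponding statement for minimum cost flows and shortest routes.

Theorems 1 and 2 of [3] follow for acyclic networks. A series-parallel network has no bridge. In any other network, choose a bridge and positive weights under which all routes weigh the same, such as differences of topological numbers. Raising one edge of the middle by a small $\varepsilon>0$ gives $\alpha=\beta=\varepsilon$, and then (6) holds for every sorted order.

**Example 1.** Let $G$ be drawn in the plane with $s$ and $t$ on the outer face, at the left and right. The paths $U$ and $W$ of a bridge have interlacing ends, so they lie on opposite sides of any route containing the spine. If moving a route upwards always increases its weight strictly, one margin is negative. This recovers the success of the uppermost path rule for such additive weights [7, 8, 16].

**Example 2.** Take a forest with bipartition $(I,J)$ and direct its edges from $I$ to $J$. Join $s$ to $I$ and $J$ to $t$ by edges of weight zero. Root each tree, and give each forest edge the depth of its deeper end as its weight.

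Every bridge has the form $Z=s,i,j,t$, $U=s,k,j$, $W=i,l,t$. At the deeper end of $(i,j)$ all other forest edges are heavier than $(i,j)$. So no bridge is dominant, and Theorems 2 and 3 apply.

These networks need not be planar. Let $i_0\in I$ be adjacent to $j_1,j_2,j_3$, each of which has a further neighbour. Then $\{s,i_0,t\}$ and $\{j_1,j_2,j_3\}$ are the two sides of a subdivided $K_{3,3}$.

## 3. Algorithmic aspects

In this section $F=E$. We identify the vertices with their numbers in a topological order.

We use the standard dynamic program for disjoint paths in acyclic graphs [9, 17]. Suppose a fixed number of paths with prescribed ends is sought. Their inner vertices must be distinct and must differ from all prescribed ends. Each path may be restricted to its own set of allowed vertices.

A state lists the current ends of the paths. A move takes an unfinished path whose current end is earliest, and extends it by one edge, either to its target or to an allowed unoccupied vertex that is not a prescribed end. A vertex that has been left cannot be used later as an inner vertex, because all unfinished paths have reached or passed it. Thus the path systems correspond to paths in an acyclic state graph of polynomial size. Any signed sum of the path weights can therefore be maximized in strongly polynomial time.

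This handles one linear objective, whereas dominance consists of two inequalities. We show that a suitably chosen dominant bridge has one of few possible middles, and that its two inequalities can be separated.

Number the edges $e_1,\dots,e_m$, and put $\hat c(X)=\bigl(c(X),\sum_{e_i\in X}2^i\bigr)$, compared lexicographically. This additive weight refines $c$ and has no ties between different paths. Dominance always refers to $c$.

Suppose a dominant bridge exists. For Lemmas 3–5 fix one, $(Z,U,W)$, with vertices $u,p,q,w$ and middle $M$, such that

- (E1) $w-u$ is smallest;
- (E2) subject to this, $\hat c(Z)$ is largest;
- (E3) subject to this, $M$ has the fewest edges.

Reversing all edges preserves these conditions and interchanges the roles of $U$ and $W$. This is the symmetry used below.

Let $e_U$ be the first edge of $U$, and $e_W$ the last edge of $W$. We define three families of $u$–$w$ paths.

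- $\mathcal Y$ consists of the paths that begin with $e_U$, end with $e_W$, and have no inner vertex on $Z$.
- $\mathcal U$ consists of the paths $U'Z[q,w]$, where $U'$ is a $u$–$q$ path that begins with $e_U$ and has no inner vertex on $Z$.
- $\mathcal W$ consists of the paths $Z[u,p]W'$, where $W'$ is a $p$–$w$ path that ends with $e_W$ and has no inner vertex on $Z$.

**Lemma 3.** *If $\mathcal Y\ne\emptyset$, then $c(X)\le c(Z)$ for all $X\in\mathcal Y\cup\mathcal U\cup\mathcal W$.*

**Proof.** Since $\mathcal Y\ne\emptyset$, the head of $e_U$ is not $q$ and the tail of $e_W$ is not $p$. They are therefore inner vertices of $U$ and $W$, respectively.

Let $X$ be a heaviest member of the three families, and suppose $c(X)>c(Z)$. We find a dominant bridge whose spine is $X$ or a proper initial part of $X$. This contradicts (E2) or (E1).

*Case 1: $X=U'Z[q,w]\in\mathcal U$.* Take $Y\in\mathcal Y$. Let $i$ be the last vertex of $Y$ that is an inner vertex of $U'$; the head of $e_U$ is one such vertex. Then

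$$
(X,\ Z[u,q],\ Y[i,w])
$$

is a bridge with middle $X[i,q]$. Its first margin is $c(X)-c(Z)>0$. Its second margin is nonnegative because $X[u,i]Y[i,w]\in\mathcal Y$.

*Case 2: $X\in\mathcal W$.* This is symmetric to Case 1.

*Case 3: $X\in\mathcal Y$.* Let $j$ be the first vertex of $X$ on $W$, and let $i$ be the last vertex of $X$ before $j$ that lies on $U$. These are inner vertices of $W$ and $U$, respectively. Put $T=UZ[q,w]$, and let $r$ be the first vertex of $T$ after $i$ that lies on $X$. Either $r=w$, or $r$ is an inner vertex of $U$. The choice of $i$ gives $r>j$. Hence

$$
(X[u,r],\ Z[u,p]W[p,j],\ T[i,r])
$$

is a bridge with middle $X[i,j]$.

Its first margin is nonnegative because $Z[u,p]W[p,j]X[j,w]\in\mathcal W$. Its second margin is nonnegative because $X[u,i]T[i,r]X[r,w]$ belongs to $\mathcal U$ if $r=w$, and to $\mathcal Y$ otherwise. □

**Lemma 4.** *If $M$ has at least three edges, then deleting its first and last edges leaves the $\hat c$-heaviest path of $G$ between the remaining ends.*

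**Proof.** Otherwise take a $\hat c$-heavier path and cut it at its vertices on $M$. One piece is a path $R$ between inner vertices $g<h$ of $M$, with no inner vertex on $Z$, such that $\hat c(R)>\hat c(M[g,h])$.

If $R$ misses $U$ and $W$, substituting it for $M[g,h]$ preserves dominance and contradicts (E2). So let $i$ and $j$ be the first and last vertices of $R$ on $U\cup W$. Neither lies on $Z$.

Suppose $i\in W$, and put $W'=R[g,i]W[i,w]$. If $c(W')\le c(Z[g,w])$, then $(Z,U,W')$ is a dominant bridge with the shorter middle $Z[g,q]$, contrary to (E3). If $c(W')>c(Z[g,w])$, consider the bridge

$$
(Z[p,g]W',\ W[p,i],\ Z[g,w])
$$

with middle $R[g,i]$. Its second margin is $c(W')-c(Z[g,w])>0$. Its first margin is

$$
c(Z[p,g]W')-c(W)>c(Z[p,w])-c(W)\ge0.
$$

This contradicts (E1). Thus $i\in U$, and by symmetry $j\in W$.

Now $(Z[u,g]R,\ U[u,i],\ M[g,h])$ is a bridge from $u$ to $h$ with middle $R[g,i]$. Its second margin is $c(R)-c(M[g,h])\ge0$. By (E1) it is not dominant, so its first margin is negative. Together with the symmetric statement, this gives

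$$
c(U[u,i])>c(Z[u,g]R[g,i]),\qquad c(W[j,w])>c(R[j,h]Z[h,w]).
$$

The path $Y=U[u,i]R[i,j]W[j,w]$ belongs to $\mathcal Y$, and

$$
c(Y)>c(Z[u,g]\,R\,Z[h,w])\ge c(Z).
$$

This contradicts Lemma 3. □

So $M$ is determined by its first and last edges, and it belongs to a list of at most $m^2$ paths that can be computed in advance.

For any bridge, let $u^*$ be the first vertex of $U$ with $u^*>p$, and let $w^*$ be the last vertex of $W$ with $w^*<q$. The *type* of the bridge is $(u,w,M,u^*,w^*)$. Besides $M$, the bridge has three parts:

- the *front*, consisting of $Z[u,p]$ and $U[u,u^*]$;
- the *centre*, consisting of $U[u^*,q]$ and $W[p,w^*]$, each possibly a single vertex;
- the *rear*, consisting of $Z[q,w]$ and $W[w^*,w]$.

The inner vertices of the front paths precede $p$, and those of the rear paths follow $q$. The centre lies between $p$ and $q$. Consequently a front, a centre and a rear taken from bridges of one type always combine into a bridge of that type.

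Maximizing $\alpha+\beta$ within a type thus amounts to three independent two-path problems. In the front we allow only inner vertices before $p$, and in the rear only inner vertices after $q$. In the centre we require two vertex-disjoint paths that avoid the inner vertices of $M$. The dynamic program solves all three.

**Lemma 5.** *Every bridge that maximizes $\alpha+\beta$ within the type of $(Z,U,W)$ is dominant.*

**Proof.** Let $(Z',U',W')$ be a maximizer. The front affects only $\alpha$, and the rear affects only $\beta$. By maximality, replacing either by the corresponding part of $(Z,U,W)$ cannot increase the margin concerned. It therefore suffices to prove that $(Z,U'',W'')$ is dominant, where

$$
U''=U[u,u^*]U'[u^*,q],\qquad W''=W'[p,w^*]W[w^*,w].
$$

*Case 1: $U'[u^*,q]$ meets $W[p,w^*]$, or $U[u^*,q]$ meets $W'[p,w^*]$.* Switching paths at a common vertex gives a $u^*$–$w^*$ path $N$. It lies strictly between $p$ and $q$ and misses $M$, so it misses $Z$. Hence $U[u,u^*]\,N\,W[w^*,w]\in\mathcal Y$. Apply Lemma 3 to $U''Z[q,w]\in\mathcal U$ and to $Z[u,p]W''\in\mathcal W$. Both margins of $(Z,U'',W'')$ are nonnegative.

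*Case 2: neither pair meets.* In the maximizer we may then replace $U'[u^*,q]$ by $U[u^*,q]$. The result is a bridge of the same type, and only $\alpha$ changes. Maximality gives $c(U'[u^*,q])\le c(U[u^*,q])$, that is, $c(U'')\le c(U)$. Symmetrically, $c(W'')\le c(W)$. Since $(Z,U,W)$ is dominant, so is $(Z,U'',W'')$. □

**Algorithm 2**

1. List all paths with one or two edges. Add all paths $eNe'$, where $e,e'$ are edges and $N$ is the $\hat c$-heaviest path from the head of $e$ to the tail of $e'$.
2. For every listed path $M$, with ends $p<q$, consider all $u<p$, $w>q$, $p<u^*\le q$ and $p\le w^*<q$. Compute a bridge of type $(u,w,M,u^*,w^*)$ maximizing $\alpha+\beta$, if this type occurs.
3. Return a computed bridge that is dominant. If there is none, report that $G$ has no dominant bridge.

**Theorem 4.** *For an acyclic network with $F=E$ and rational weights, the properties in Theorem 3 can be decided in strongly polynomial time. If they fail, the same time suffices to find capacities in $\{0,1,2\}$ and a greedy run that does not reach maximum flow value.*

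**Proof.** Algorithm 2 examines at most $m^2|V|^4$ types, each in strongly polynomial time. It returns only dominant bridges. If a dominant bridge exists, Lemma 4 shows that the type of the bridge chosen by (E1)–(E3) is examined. By Lemma 5, the bridge computed for that type is dominant. The capacities are given by (7). □

The test extends to weights known only within intervals $[c_e^-,c_e^+]$. Replace each edge by two parallel edges of weights $c_e^-$ and $c_e^+$. A bridge of $G$ is dominant for some choice of weights exactly when it is dominant with the upper weights on $Z$ and the lower weights on $U$ and $W$. So one run of Algorithm 2 on the doubled network decides whether the properties in Theorem 3 hold for all these weights.

The third inequality in the definition of a critical bridge changes the complexity.

**Theorem 5.** *For acyclic networks with $F=E$ and positive integer weights, deciding whether all sorted orders are valid for (1) is coNP-complete. This holds even if deleting one edge makes the network series-parallel. The problem can be solved in time polynomial in $|E|$ and $\max_e c_e$.*

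**Proof.** By Theorem 2, a critical bridge together with its route certifies a negative answer. So the problem is in coNP.

For hardness we use Subset Sum [10, 15]. Let $a_1,\dots,a_r$ and the target $K$ be positive integers. Take vertices $s,v_0,\dots,v_r,t$. Join $v_{i-1}$ to $v_i$ by two parallel edges of weights $1$ and $1+2a_i$. Add the edges $(s,v_0)$, $(v_r,t)$ and $(v_0,t)$ of weight $1$, and the edge $(s,v_r)$ of weight $\lambda=r+2K$. Deleting the last edge leaves a series-parallel network.

In any bridge, $U$ has an edge that jumps over $p$ and ends before $t$. Here that edge must be $(s,v_r)$. Symmetrically, $W$ contains $(v_0,t)$. So every bridge has $u=s$, $p=v_0$, $q=v_r$ and $w=t$, and its middle is an arbitrary path through the chain.

The possible middle weights are $\mu=r+2\sum_{i\in S}a_i$ for $S\subseteq\{1,\dots,r\}$. We have

$$
\alpha=\mu+1-\lambda,\qquad\beta=\mu,\qquad c(P)=\mu+2.
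$$

The bridge is critical exactly when $\lambda-1\le\mu<\lambda+1$. By parity this means $\mu=\lambda$, that is, $\sum_{i\in S}a_i=K$.

For the last assertion, enumerate $u,p,q,w$ and run the dynamic program for the five paths $Z[u,p]$, $M$, $Z[q,w]$, $U$ and $W$. At each state record all attainable vectors of the five path weights. Their number is polynomial in $|E|$ and $\max_e c_e$. For each final vector, test the three inequalities, completing $Z$ to a route by heaviest $s$–$u$ and $w$–$t$ paths. □

## 4. Concluding remarks

In an acyclic network with nonnegative route weights, a greedy order that fails for some capacities already fails for capacities at most two supported on three routes. For sorted orders with all edges capacitated, the failure occurs on a single bridge. Series-parallel networks are the case in which there is no bridge to check.

We have not tried to optimize the running time of Algorithm 2, and a much faster test may exist. We also leave open the complexity of the prescribed-value question when some edges are uncapacitated. Finally, our proofs use acyclicity whenever paths are concatenated, so networks with directed cycles need further ideas.
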